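\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sz}{\mathit{size}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\price}{\mathit{price}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\bid}{\mathit{bid}}
\newcommand{\Fr}{\mathit{Fr}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Price of Coherence in Support Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explanation of a stable model, in the sense of Cabalar and Mu\~niz, selects one rule per true atom, so the proofs it induces must agree wherever they overlap. We determine what this coherence costs when a proof is measured by its number of distinct rules. For non-disjunctive programs, every stable model with $n$ atoms has an explanation in which each proof is within a factor $O(n\log\log n/\log^2 n)$ of the smallest proof of the same atom. This order of growth is exact, already for acyclic Horn programs with $O(n)$ rules and at most two atoms per body. With disjunction, the worst factor is $n$. Keeping several explanations helps little in the worst case. For every fixed $\varepsilon>0$, there are Horn programs in which all $n$ atoms have proofs of polylogarithmic size, and yet any $t$ explanations leave some atom whose $t$ proofs all use at least $n^{1-\varepsilon}/t$ rules.
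\end{abstract}

\section{Introduction}

A reasoner that has derived many conclusions can make all of them explainable in a simple way: for each conclusion, it remembers one rule that produced it. A proof is then recovered on demand by following these rules backwards. The idea appears in truth maintenance~\cite{Doyle79}, in Datalog debugging~\cite{ZSS20} and in planning heuristics~\cite{KG08}. For Answer Set Programming (ASP), Cabalar and Mu\~niz~\cite{CM23} formalised it as an acyclic \emph{support graph}, or \emph{explanation}, and based the tool \texttt{xclingo} on it.

They point out that the resulting proofs are \emph{coherent}: an atom receives the same subproof wherever it is used. They identify this as the main difference between their model-oriented approach and atom-oriented ones such as causal graphs~\cite{CFF14}. Their motivation is that justifications quickly become too large for a person to read, and they leave the minimisation of explanations as future work. This raises a question that comes before any algorithm. If the atoms of a model have small proofs one at a time, is there an explanation that makes those proofs small together?

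For the depth of proofs, or their size when unfolded into trees, a single explanation is optimal for all atoms of a non-disjunctive program~\cite{Knuth77}. We study the size of a proof as a graph, that is, the number of distinct rules that its reader must inspect. We call \emph{price of coherence} the least factor by which one explanation can approximate the smallest proofs of all atoms at once. Our main result is that, for stable models with $n$ atoms of non-disjunctive programs, the worst-case price is
\[
\Theta\!\left(\frac{n\log\log n}{\log^2 n}\right).
\]
The lower bound uses no complexity assumption. For the programs we construct, good explanations do not exist, so no optimisation method can find them. We also show that $n^{1-\varepsilon}$ different explanations may be needed before every atom has a polylogarithmic proof in one of them, although every atom has such a proof. The upper bound comes from a randomised way of merging proofs.

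Section~\ref{sec:defs} defines the price of coherence and states the main theorem. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} proves the lower bound and treats collections of explanations. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} closes with some open questions.

\section{Proof Sizes in Support Graphs}\label{sec:defs}

Programs are finite and propositional, and logarithms are to base~2. A rule $r$ has a disjunction of atoms $H(r)$ as its head. Its body is a conjunction of atoms $B^+(r)$ and of negated or doubly negated atoms. Rules carry distinct labels, and we identify a rule with its label. A program is \emph{non-disjunctive} if $|H(r)|\le 1$ for all its rules, and \emph{Horn} if it is also negation-free. It is \emph{acyclic} if its atoms can be ordered so that, in each rule, the body atoms precede the head atoms.

The reduct $P^I$ keeps the rules of $P$ whose negated and doubly negated literals hold in the set of atoms $I$, and deletes those literals. The set $I$ is a \emph{stable model} of $P$ if it is a minimal model of $P^I$. A rule $r$ \emph{supports} $p\in I$ if $p\in H(r)$ and $I$ satisfies the body of $r$.

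\begin{definition}[Explanation~\cite{CM23}]\label{def:exp}
Let $I$ be a stable model of $P$. An \emph{explanation} $G$ of $I$ is an injective map $\lambda$ that labels each $p\in I$ with a rule supporting $p$, such that the graph with edges $(q,p)$ for $q\in B^+(\lambda(p))$ is acyclic. We call these atoms $q$ the \emph{premises} of $p$.
\end{definition}

Every stable model has an explanation~\cite[Theorem~1]{CM23}. The \emph{proof of $p$ in $G$} consists of $p$, its premises, their premises and so on, with their labels.

\begin{definition}[Price of coherence]
Let $\sz_G(p)$ be the number of atoms, or equivalently of distinct rules, in the proof of $p$ in $G$. With $G$ ranging over the explanations of a non-empty stable model $I$, we define
\[
\opt(p)=\min_G\ \sz_G(p),\qquad
\price(P,I)=\min_G\ \max_{p\in I}\ \frac{\sz_G(p)}{\opt(p)} .
\]
\end{definition}

A \emph{partial explanation} is a labelling as in Definition~\ref{def:exp} that is defined on a subset of $I$ containing the premises of all its atoms. We use the same letter for a partial explanation and for this subset. The last item below shows that coherence inside a single proof costs nothing, so $\opt(p)$ is also the optimum over arbitrary derivations.

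\begin{proposition}\label{prop:basic}
Let $I$ be a stable model of a non-disjunctive program $P$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Every partial explanation extends to an explanation.
\item Given partial explanations $D_1,\dots,D_t$, there is one whose set of atoms is $D_1\cup\dots\cup D_t$.
\item $\opt(p)$ is the least number of distinct rules in a Modus Ponens derivation of $p$ from $P^I$, coherent or not.
\end{enumerate}
\end{proposition}
\begin{proof}
Injectivity is automatic, since a rule supports at most one atom.

(i) If $D\neq I$, then $D$ violates some rule of $P^I$, by the minimality of $I$. The body of this rule is contained in $D$, so its head is an atom of $I\setminus D$. Label that atom with the rule, and repeat.

(ii) Give each atom its label in the first $D_j$ that contains it. This index $j$ cannot increase when we pass to a premise. A cycle would therefore use the labels of a single $D_j$, which is impossible.

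(iii) A proof in an explanation unfolds into a derivation with the same rules. Conversely, forward chaining with the rules of a derivation gives a partial explanation that contains $p$ and uses each of these rules at most once. Now apply~(i).
\end{proof}

A \emph{chain} of length $j$ consists of fresh atoms $c_1,\dots,c_j$, the fact $c_1$ and the rules $c_{i+1}\leftarrow c_i$. Its \emph{end} is $c_j$.

\begin{example}[A shared lemma]\label{ex:lemma}
Let $s\ge 2$. Take a chain of length $s^2$ with end $y$, and $s^2$ chains of length $s$ with ends $u_1,\dots,u_{s^2}$. Add the rules
\[
t_j\leftarrow y\qquad\quad t_j\leftarrow u_j\qquad\quad z\leftarrow t_1\wedge\dots\wedge t_{s^2}
\]
for $j=1,\dots,s^2$. Each $t_j$ is best proved from its own chain, so $\opt(t_j)=s+1$. For $z$ it is better to prove $y$ once and reuse it, so $\opt(z)\le 2s^2+1$. If an explanation derives some $t_j$ from $y$, then $t_j$ has size $s^2+1$. Otherwise $z$ has size $s^3+s^2+1$. The price is thus at least $s/2$, which is of order $n^{1/3}$ for this model with $n$ atoms.
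\end{example}

The price never exceeds $n=|I|$. With disjunction this bound is attained, because two atoms may compete for the same label.

\begin{example}\label{ex:disj}
For $n\ge3$, consider the program
\[
a\vee b\qquad c_1\leftarrow a\qquad c_1\leftarrow b\qquad c_{i+1}\leftarrow c_i\qquad a\leftarrow c_{n-2}\qquad b\leftarrow c_{n-2}
\]
with $1\le i<n-2$. Its only model contains all $n$ atoms, and $\opt(a)=\opt(b)=1$. In any explanation, one of these two atoms, say $b$, is not labelled with the disjunction. Then $b$ is derived from $c_{n-2}$, and acyclicity forces $c_1$ to be derived from $a$. So $b$ has size $n$, and the price is $n$.
\end{example}

Without disjunction, the answer is the following.

\begin{theorem}\label{th:main}
The largest value of $\price(P,I)$, over non-disjunctive programs $P$ and stable models $I$ with $n$ atoms, is $\Theta(n\log\log n/\log^2 n)$. The lower bound holds for acyclic Horn programs with $O(n)$ rules and at most two atoms in each body.
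\end{theorem}

\section{Merging Small Proofs}\label{sec:upper}

The upper bound follows from a statement about all atoms whose smallest proofs are below a given size.

\begin{theorem}\label{th:merge}
There is a constant $C\ge1$ with the following property. Let $I$ be a stable model with $n$ atoms of a non-disjunctive program, and let $k\ge Y\ge1$ be integers. Then $I$ has an explanation $G$ such that
\[
\sz_G(p)\ \le\ 2kn\,2^{-Y}+2^{C\sqrt{kY}}\qquad\text{whenever }\opt(p)\le k .
\]
\end{theorem}

We let the small proofs compete for the atoms they share. Put $U=\{w\in I\mid \opt(w)\le k\}$. For each $w\in U$, fix a partial explanation $D_w$ that contains $w$ and has at most $k$ atoms. By Proposition~\ref{prop:basic}(i), $D_w\subseteq U$. Give the atoms $a\in D_w$ distinct positions $\pos_w(a)\in\{1,\dots,k\}$ so that each atom comes after its premises.

Let $L=\lceil k/Y\rceil$. Each $w\in U$ draws a \emph{shift} $\delta_w=Lm_w+\rho_w$. Here $\Pr[m_w=c]=2^{-c-1}$ for $c=0,1,\dots$, the number $\rho_w$ is uniform in $\{0,\dots,L-1\}$, and all these variables are independent. The \emph{bid} of $w$ on $a\in D_w$ and the \emph{value} of $a$ are
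\[
\bid_w(a)=\delta_w-\pos_w(a),\qquad v(a)=\max\{\bid_w(a)\mid a\in D_w\}.
\]
The \emph{owner} of $a$ is a highest bidder $w$, with ties broken in a fixed order, and $a$ receives its label in $D_w$. If $q$ is a premise of $a$, then
\begin{equation}\label{eq:up}
v(q)\ \ge\ \bid_w(q)\ >\ \bid_w(a)\ =\ v(a).
\end{equation}
So we obtain a partial explanation on $U$. Call $a$ \emph{low} if $v(a)<LY$. The values of low atoms lie in $[-k,LY)$, an interval with at most $3k$ integers. Let $X(p)$ be the number of low atoms in the proof of $p$.

\begin{lemma}\label{lem:low}
There is an absolute constant $C_0$ such that $\Ex X(p)\le 2^{C_0\sqrt{kY}}$ for all $p\in U$.
\end{lemma}

The reason is that a change of owner either raises the value considerably or requires two nearly equal bids, which is unlikely. Near ties along a path may be correlated, and the purpose of the traces defined below is to select near ties whose probabilities can be multiplied.

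\begin{proof}
\emph{Changes of owner.} Let $q$ be a low atom in the proof of $p$. Take a path from $p$ to $q$ in which each atom is followed by one of its premises. By~\eqref{eq:up}, all its atoms are low. Put $a_0=p$. Given $a_i$, let $w_i$ be its owner. We stop if $w_i$ owns $q$. Otherwise, $a_{i+1}$ is the atom that follows the last atom of the path owned by $w_i$. This yields atoms $a_0,\dots,a_j$ with pairwise distinct owners, such that
\begin{equation}\label{eq:chain}
v(a_{i-1})<\bid_{w_{i-1}}(a_i)\le\bid_{w_i}(a_i)=v(a_i)\qquad(1\le i\le j).
\end{equation}
Since $q\in D_{w_j}$, the number $X(p)$ is at most $k$ times the number of atoms that arise as $a_j$.

\emph{Cells.} A \emph{cell} is a pair $(w,c)$ with $w\in U$ and an integer $c\ge0$. Its \emph{mass} is $2^{-c-1}$. A shift $\delta$ puts $w$ in the cell $(w,\lfloor\delta/L\rfloor)$, and its probability is $1/L$ times the mass of that cell. For $a\in D_w$ and an integer $v$, let $c(w,a,v)=\lfloor(v+\pos_w(a))/L\rfloor$. The \emph{frontier} $\Fr(a,v)$ is the set of cells $(w,c)$ with $a\in D_w$ and $c\in\{c(w,a,v)-1,\ c(w,a,v)\}$. Then
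\begin{align}
v-L\le\bid_w(a)\le v\quad&\text{implies}\quad (w,m_w)\in\Fr(a,v),\label{eq:in}\\
\bid_w(a)\le v\quad&\text{implies}\quad m_w\le c(w,a,v).\label{eq:below}
\end{align}

\emph{Traces.} A \emph{trace} starts with $b_0=p$ and an integer $v_0\in[-k,LY)$, and has $T\ge0$ steps. Step $r$ chooses an integer gap $g_r\ge1$ with $v_r=v_{r-1}+g_r<LY$. It also chooses an atom $b_r$, names a \emph{winner}, and \emph{records} shifts for at most two \emph{new} elements of $U$, meaning elements not recorded before. Bids and cells in a trace refer to the recorded shifts. Write
\[
N_r=\Fr(b_r,v_r)\setminus\bigcup_{s<r}\Fr(b_s,v_s)
\]
and let $f_r$ be the total mass of $N_r$. Step $r$ first chooses a \emph{link} $y$. This is either the winner of step $r-1$, if $r\ge2$, or a new element, recorded with its cell in $N_{r-1}$. The step then continues in one of two ways.
\begin{enumerate}[label=(\alph*)]
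\item It chooses an atom $b_r\in D_y$ on which the bid of $y$ lies in $(v_{r-1},v_r]$. It records a new element that bids $v_r$ on $b_r$ and has its cell in $N_{r-1}\cup N_r$. This element is the winner.
\item It takes the atom $b_r\in D_y$ on which $y$ bids $v_r$, and $y$ is the winner. If $g_r\le L$, it also records a new element whose bid on $b_r$ lies in $(v_{r-1},v_r]$ and whose cell is in $N_{r-1}\cup N_r$.
\end{enumerate}
A trace \emph{occurs} if its recorded shifts are the actual ones and $v(b_r)=v_r$ for all $r$.

We claim that $a_j$ is the last atom of a trace that occurs. Select indices $0=i_0<\dots<i_T=j$ backwards, as follows. If $i=i_r>0$, let $i_{r-1}$ be the least $i'$ such that $\Fr(a_{i'},v(a_{i'}))$ contains the actual cell of $w_{i-1}$ or of $w_i$. By~\eqref{eq:in}, $i_{r-1}\le i-1$. Put $b_r=a_{i_r}$ and $v_r=v(b_r)$.

If $\Fr(b_{r-1},v_{r-1})$ contains the cell of $w_{i-1}$, we use (a) with link $w_{i-1}$. Otherwise we use (b) with link $w_i$. In both cases the other one of $w_{i-1},w_i$ is the second element, and the winner is $w_i$. By~\eqref{eq:chain}, both bids on $b_r$ lie in $(v_{r-1},v_r]$. By the minimality of $i_{r-1}$, neither cell is in $\Fr(b_s,v_s)$ for $s<r-1$. So the cell of the link is in $N_{r-1}$. Whenever the second element has to be recorded, \eqref{eq:in} puts its cell in $\Fr(b_r,v_r)$, and hence in $N_{r-1}\cup N_r$. Finally, the owners are distinct, so the only element that may fail to be new is $w_{i-1}$, when $r\ge2$ and $i_{r-1}=i-1$. In that case it is both the link and the previous winner. This proves the claim.

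\emph{Counting traces.} The \emph{weight} of a trace is the product of the probabilities of its recorded shifts. Fix the first $r-1$ steps and the gap $g_r$. The choices of link have total weight at most $1+f_{r-1}$. Positions are distinct, so the bid of the link determines $b_r$, and with it $f_r$. In case (a) there are at most $g_r$ possible bids, and for each of them the choices of the second element have total weight at most $(f_{r-1}+f_r)/L$. In case (b) the remaining choices have total weight at most $g_r(f_{r-1}+f_r)/L$ if $g_r\le L$, and weight $1<g_r/L$ otherwise. As $1+f_{r-1}+f_r\le(1+f_{r-1})(1+f_r)$, we get
\begin{equation}\label{eq:step}
\sum_{\text{choices in step }r}\ \frac{\text{weight of the choices}}{(1+f_{r-1})^2(1+f_r)}\ \le\ \frac{2g_r}{L}.
\end{equation}

Now fix a whole trace. Let $\mu_w\le1$ be the mass of the cells of $w$ in $N_0\cup\dots\cup N_T$, so that $\sum_w\mu_w=\sum_r f_r$. Suppose that $w$ is not recorded and that $D_w$ contains some $b_r$. Let $c$ be the least of the numbers $c(w,b_r,v_r)$ with $b_r\in D_w$. By~\eqref{eq:below}, the trace can occur only if $m_w\le c$, so we may assume $c\ge0$. Only cells of index at least $c-1$ contribute to $\mu_w$, so $\mu_w\le 2^{1-c}$. Hence
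\[
\Pr[m_w\le c]=1-2^{-c-1}\le e^{-\mu_w/4}.
\]
At most $2T$ elements are recorded. By independence, the trace occurs with probability at most its weight times $e^{T/2}\prod_{r=0}^Te^{-f_r/4}$.

Let $\kappa=\max_{f\ge0}(1+f)^3e^{-f/4}$ and $K=2\kappa\sqrt e$. Then
\[
\prod_{r=0}^Te^{-f_r/4}\ \le\ \kappa^{T+1}\prod_{r=1}^T\frac1{(1+f_{r-1})^2(1+f_r)} .
\]
We apply~\eqref{eq:step} to the steps $T,T-1,\dots,1$ in turn. The expected number of occurring traces with given $v_0,g_1,\dots,g_T$ is then at most $\kappa\prod_{r=1}^T(Kg_r/L)$.

There are at most $3k$ choices of $v_0$, and the gaps add up to at most $3k$. Put $\theta=\sqrt{2K/L}$ and note that $\sum_{g\ge1}ge^{-\theta g}\le\theta^{-2}$. The expected number of all occurring traces is thus at most
\[
3k\kappa\,e^{3k\theta}\sum_{T\ge0}\Big(\frac{K}{L\theta^2}\Big)^T=6k\kappa\,e^{3k\theta}.
\]
Since $L\ge k/Y$, we conclude that $\Ex X(p)\le6\kappa k^2e^{3\sqrt{2KkY}}$, which is of the required form.
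\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:merge}]
Call $w\in U$ \emph{exceptional} if $m_w\ge Y$ or $X(w)>2^{Y+C_0\sqrt{kY}}$. By Lemma~\ref{lem:low} and Markov's inequality, this has probability at most $2\cdot2^{-Y}$. Fix shifts with at most $2n2^{-Y}$ exceptional elements, and let $V$ be the union of their sets $D_w$. Then $|V|\le2kn2^{-Y}$. The set $V$ contains all exceptional atoms. It also contains every atom that is not low, because the owner $w$ of such an atom has $m_w\ge Y$.

Relabel the atoms of $V$ by Proposition~\ref{prop:basic}(ii), and keep the labels on $U\setminus V$. Now $V$ contains the premises of its atoms, so a cycle would lie entirely inside or entirely outside $V$. The result is therefore a partial explanation, and we extend it to an explanation $G$.

The proof of an atom of $V$ stays in $V$. For $p\in U\setminus V$, any atom outside $V$ in the new proof of $p$ is reached through atoms outside $V$. It is thus a low atom of the old proof. Since $p$ is not exceptional and $Y\le\sqrt{kY}$, we obtain $\sz_G(p)\le|V|+2^{(C_0+1)\sqrt{kY}}$.
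\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $n$ be large. Apply Theorem~\ref{th:merge} with $Y=\lceil5\log\log n\rceil$ and $k=\lfloor\log^2n/(4C^2Y)\rfloor$. If $\opt(p)\le k$, then $\sz_G(p)\le 2n/\log^3n+\sqrt n$. For every other atom, $\sz_G(p)/\opt(p)\le n/k=O(n\log\log n/\log^2n)$.
\end{proof}

\section{Programs with No Good Explanation}\label{sec:lower}

The lower bounds use many parallel derivations that repeatedly compete for shared atoms.

\begin{definition}[Network]
Let $W$ be a set of $M$ \emph{lanes}, and let $\varphi_1,\dots,\varphi_h$ be maps from $W$ to the integers. The \emph{network} with these $h$ \emph{layers} has the rules
\[
e_i(\varphi_i(w))\leftarrow x_{i-1}(w)\qquad\qquad x_i(w)\leftarrow x_{i-1}(w)\wedge e_i(\varphi_i(w))
\]
for $w\in W$ and $1\le i\le h$. The atoms $x_0(w)$ are its \emph{inputs}, and the atoms $x_h(w)$ its \emph{outputs}. We call $\varphi_i(w)$ the \emph{bucket} of $w$ in layer $i$.
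\end{definition}

The inputs will always be true, and the other atoms of a network will have no further rules. An output $x_h(w)$ can be derived from $x_0(w)$ with $2h$ rules, by staying in lane $w$. An explanation, however, must choose one lane in each non-empty bucket from which to derive the atom $e_i(\cdot)$. We call this lane the \emph{supplier} of the bucket. A proof that contains $x_i(w)$ also contains $x_{i-1}(w)$ and $x_{i-1}(u)$, where $u$ supplies the bucket of $w$.

Given the suppliers and $S\subseteq W$, let $R(S)$ be the set of lanes $u$ such that $x_0(u)$ is in the proof of $x_h(w)$ for some $w\in S$. The next lemma says that, apart from a few lanes, the sets $R(S)$ are much larger than $S$, whatever the suppliers are.

\begin{lemma}\label{lem:module}
Let $M,B,J,m,d$ be positive integers and $F>0$. Put $h=2^{21}J(J+m^3)$ and assume that
\[
32J\le B\le M,\qquad \log\frac{8JM}{B}\le m\le J,\qquad d\ge3,\qquad \frac MF\Big(\frac{hF}{B}\Big)^d\le\frac1{16}.
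\]
Then there is a network with $M$ lanes and $h$ layers that has the following property. For every choice of suppliers and every $Z\subseteq W$ with $|Z|\le B/8$, there is $Z'\subseteq W$ with $|Z'|\le B/2$ such that
\[
|R(S)\setminus Z|\ \ge\ \min\{F,\ 2^{\lfloor J/(2d)\rfloor}|S|\}\qquad\text{for all }S\subseteq W\setminus Z'.
\]
\end{lemma}

\begin{proof}
Choose all values $\varphi_i(w)\in\{1,\dots,B\}$ uniformly and independently. Divide the layers into $64J$ consecutive \emph{blocks} of $b=2^{15}(J+m^3)$ layers. Group the blocks into consecutive \emph{epochs} of $m$ blocks, ignoring a remainder.

\emph{Three properties of the random network.} A \emph{record} for an epoch consists of an integer $\sigma\in[0,J-1]$, a set $Q$ of at most $B/2$ lanes and, for each lane of $Q$, a non-decreasing sequence of integers in $[-1,\sigma]$, with one entry for each of the $m+1$ block boundaries. We require that the total increase of all the sequences is less than $mB/32$, and that more than $B/8$ of them stay within $[0,\sigma-1]$. We show that the following hold together with positive probability.
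\begin{enumerate}[label=(P\arabic*)]
\item Every set $S$ of at most $F$ lanes satisfies $\sum_i(|S|-|\varphi_i(S)|)\le d|S|$.
\item Let $Q,A\subseteq W$ be disjoint, with $|Q|\le B/2$ and $|A|\ge B/(4m)$. Then every block has a layer with a bucket that contains two lanes of $A$ and no lane of $Q$.
\item For every record for an epoch, there are a block of the epoch, a layer of that block, a bucket and a number $s\in[0,\sigma-1]$ with the following property. The bucket contains two lanes of $Q$ with entry $s$ at both ends of the block, and no lane of $Q$ with an entry below $s$ at its start.
\end{enumerate}

For (P1), expose the buckets of a set of $s$ lanes one by one. Each of the $hs$ choices repeats an earlier bucket of its layer with conditional probability at most $s/B$. So (P1) fails with probability at most
\[
\sum_{1\le s\le F}\binom Ms\binom{hs}{ds}\Big(\frac sB\Big)^{ds}
\le\sum_{1\le s\le F}\Big(\frac{eM}{s}\Big(\frac{hs}{B}\Big)^d\Big)^s
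\le\sum_{s\ge1}\Big(\frac e{16}\Big)^s<\frac14 .
\]

For the other two properties we use Mallows' inequality~\cite{Mallows68}: a multinomial vector $(X_1,\dots,X_B)$ satisfies $\Pr[X_j\le t_j\text{ for all }j]\le\prod_j\Pr[X_j\le t_j]$ for all $t_1,\dots,t_B$. Suppose that $a\le B/2$ lanes are placed at random, and that at least $B/2$ buckets have been declared free. A given bucket receives exactly two lanes with probability at least $a(a-1)/(4B^2)$. Hence
\begin{equation}\label{eq:birthday}
\Pr[\text{no free bucket receives two or more lanes}]\ \le\ e^{-a(a-1)/(8B)}.
\end{equation}
Note also that there are at most $(2eM/B)^{B/2}\le2^{mB/2}$ sets of at most $B/2$ lanes.

In (P2) we may take $|A|=\lceil B/(4m)\rceil$, which lies between $2$ and $B/2$. In each layer, place $Q$ first and declare the buckets that it misses free. By~\eqref{eq:birthday}, the layer fails with probability at most $e^{-B/(256m^2)}$. So (P2) fails for a given block with probability at most $2^{mB}e^{-128mB}\le e^{-mB}$.

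For (P3), fix a record. In at least $m/2$ blocks the total increase is at most $B/16$. In such a block, let $a_s$ be the number of lanes with entry $s$ at both ends, for $0\le s<\sigma$. These numbers have a sum $a\ge B/16$. Since $B\ge32J$,
\[
\sum_s a_s(a_s-1)\ \ge\ a\Big(\frac aJ-1\Big)\ \ge\ \frac{B^2}{512J}.
\]
In a layer of this block, place the lanes of $Q$ in increasing order of their entries at the start of the block. For each $s$, apply~\eqref{eq:birthday} conditionally on the lanes with smaller entries, declaring the buckets that they miss free. The layer contains no bucket as in (P3) with probability at most $e^{-B/(2^{12}J)}$. There are at least $mb/2\ge2^{14}mJ$ such layers, so the record violates (P3) with probability at most $e^{-4mB}$.

A record is given by $\sigma$, the set $Q$, the initial entries and the increases. These have at most $J$, $2^{mB/2}$, $(J+1)^{B/2}$ and $2^{mB/2+mB/32}$ possibilities, respectively, so there are at most $2^{3mB}$ records. Thus (P3) fails for a given epoch with probability at most $e^{-mB}$. Altogether, (P2) or (P3) fails with probability at most $128Je^{-mB}\le4Be^{-B}<1/4$. We fix a network that satisfies all three properties.

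\emph{Scores.} Fix the suppliers and $Z$. Lanes of $Z$ have \emph{score} $-1$ at all times, and the other lanes start with score $0$. We go through the layers in increasing order. A lane whose score $s$ before the layer lies in $[0,J-1]$ is \emph{promoted} to $s+1$ if its bucket is supplied by a different lane whose score before the layer is at least $s$. Let $Z'$ be the set of lanes whose final score is below $J$.

\emph{The set $Z'$ is small.} At any given time, let $n_s$ be the number of lanes with score at most $s$. These numbers never increase. Suppose that $|Z'|>B/2$, so that $n_{J-1}>B/2$ at all times. The \emph{front} is the least $s$ with $n_s>B/2$. It lies in $[0,J-1]$ and never decreases. The potential
\[
\Phi=\sum_{s=0}^{J-1}\max\{0,\ B/2-n_s\}
\]
lies in $[0,JB/2]$ and never decreases either. Consider two consecutive epochs. Let $\sigma$ be the front at the start of the first one, and let $Q$ be the set of lanes with score below $\sigma$ at that time.

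Assume first that $n_{\sigma-1}>B/4$ at the end of the first epoch. We claim that $\Phi$ grows by at least $mB/32$ in that epoch. Each promotion from a score below $\sigma$ adds one to $\Phi$. Moreover, more than $B/8$ lanes of $Q\setminus Z$ stay below $\sigma$. If the claim were false, the scores of the lanes of $Q$, truncated at $\sigma$, would therefore form a record. Take the bucket given by (P3). Two of its lanes keep the score $s$ throughout the block. All its lanes have score at least $s$, since lanes outside $Q$ have score at least $\sigma$. One of the two is not the supplier and is promoted, a contradiction.

Assume instead that $n_{\sigma-1}\le B/4$ at the end of the first epoch. Suppose that $s\ge0$ and that $n_{s-1}\le B/2$ at the start of some block, which implies $s\le J-1$. Then fewer than $B/(4m)$ lanes keep the score $s$ throughout the block. Otherwise (P2), applied to these lanes and to those that start below $s$, would force a promotion as before. So $n_s$ at the end of the block exceeds $n_{s-1}$ at its start by less than $B/(4m)$. By induction, after $j\le m$ blocks of the second epoch we have
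\[
n_{\sigma+j-1}\le B/4+jB/(4m)\le B/2 .
\]
The front therefore advances by at least $m$.

Among disjoint pairs of consecutive epochs, the first case arises at most $16J/m$ times and the second at most $J/m$ times. But there are $\lfloor32J/m\rfloor>17J/m$ such pairs. This contradiction shows that $|Z'|\le B/2$.

\emph{High scores force large proofs.} Let $S\subseteq W\setminus Z'$. For $0\le s\le J$, let $S_s$ be the set of lanes $u$ for which there is an $i$ such that $u$ has score at least $s$ after $i$ layers and $x_i(u)$ is in the proof of some $x_h(w)$ with $w\in S$. Then
\[
S\subseteq S_J\subseteq\dots\subseteq S_0=R(S)\setminus Z .
\]
Let $s\ge2d$ and $S'=S_{s-2d}$. A lane $u\in S_s$ was promoted from the scores $s-2d,\dots,s-1$ in $2d$ different layers. In each of them, its bucket was supplied by another lane of $S'$. A bucket with $t\ge1$ lanes of $S'$ accounts for at most $t-1$ of these promotions. Hence
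\[
\sum_i\big(|S'|-|\varphi_i(S')|\big)\ \ge\ 2d\,|S_s| .
\]
By (P1), either $|S'|>F$ or $|S'|\ge2|S_s|$. Applying this $\lfloor J/(2d)\rfloor$ times, starting from $s=J$, proves the lemma.
\end{proof}

When $m^3=O(J)$, the lemma spends $O(J^2)$ layers to obtain a growth of $2^{\Omega(J)}$. It is thus cheaper to stack several networks with a smaller $J$. In exchange, the number of buckets must grow by a constant factor from each network to the next.

\begin{proposition}\label{prop:amp}
Let $M$ be a sufficiently large power of two, and let $Y$ be an integer with $\log\log\log M\le Y\le(\log M)^{1/4}$. There is a network with $M$ lanes and $O(\log^2M/Y)$ layers such that, for every choice of suppliers, all but at most $M2^{-Y}$ lanes $w$ satisfy $|R(\{w\})|\ge M2^{-14Y}$.
\end{proposition}
\begin{proof}
We stack networks numbered $0,\dots,Y$ from Lemma~\ref{lem:module}, using the outputs of each as the inputs of the next. Network $y$ has $B_y=4^yM2^{-3Y}$ buckets, $d=3$ and $m=3Y+\lceil2\log\log M\rceil$. We take $J_0=18m$, and $J_y=6\lceil\log M/Y\rceil$ for $y\ge1$. If $h_y$ is the resulting number of layers, we put $F_y=M/(4h_y^2\,2^{5Y})$. Then
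\[
\frac{M}{F_y}\Big(\frac{h_yF_y}{B_y}\Big)^3\le\frac{2^{-Y}}{16h_y}\le\frac1{16},
\]
and the other hypotheses of the lemma hold for large $M$. Since $m=O((\log M)^{1/4})$, we have $h_0=O(m^4)=O(\log M)$, and $h_y=O(\log^2M/Y^2)$ for $y\ge1$. The total number of layers is $O(\log^2M/Y)$.

Fix the suppliers. Start with $Z_0=\emptyset$, and let $Z_{y+1}$ be the set $Z'$ given by the lemma for network $y$ and $Z=Z_y$. This is possible because $B_y/2=B_{y+1}/8$. The last set has at most $B_Y/2\le M2^{-Y}$ lanes.

Take $w\notin Z_{Y+1}$ and follow its proof downwards. Each of the networks $Y,\dots,1$ multiplies the number of lanes reached outside the sets $Z_y$ by at least $M^{1/Y}$, until this number is at least $F_1=\dots=F_Y$. So at least $F_1$ outputs of network $0$ outside $Z_1$ are reached. Now $M/F_1=O(2^{5Y}\log^4M)$ is at most $2^{3m}$, the growth factor of network $0$. Hence at least $F_0$ inputs are reached. Finally, $\log\log M\le2^Y$ gives $m=O(2^Y)$, and so $M/F_0=O(2^{13Y})$. This is at most $2^{14Y}$ for large $M$.
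\end{proof}

To finish the proof of the main theorem, we place the conflict of Example~\ref{ex:lemma} between two such networks. The lower network makes the shared lemmas expensive, and the upper one makes a single proof depend on many of them.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Let $M$ be a large power of two, and put
\[
k=\Big\lceil\frac{\log^2M}{\log\log M}\Big\rceil,\qquad Y=\Big\lfloor\frac{\log\log M}{420}\Big\rfloor,\qquad \Lambda=2^{210Y},\qquad B=\frac M\Lambda .
\]
Then $2\Lambda^2\le2\log M\le k$. Proposition~\ref{prop:amp} gives an \emph{upper} network with parameter $Y$ and a \emph{lower} network with parameter $15Y$. Both have the lanes $W$ and $O(k)$ layers, and we give them disjoint sets of atoms.

We also need maps $\psi_1,\dots,\psi_k\colon W\to\{1,\dots,B\}$ such that
\begin{equation}\label{eq:disp}
\sum_{j=1}^k|\psi_j(S)|\ge kB/4\qquad\text{whenever }|S|\ge B.
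\end{equation}
Choose them at random, and fix $S$ with $|S|=B$. There are at most $2^{kB}$ tuples of sets $V_j\subseteq\{1,\dots,B\}$ with $\sum_j|V_j|<kB/4$. For each tuple, the probability that $\psi_j(S)\subseteq V_j$ for all $j$ is $\prod_j(|V_j|/B)^B\le4^{-kB}$, by the inequality of arithmetic and geometric means. There are at most $(e\Lambda)^B<2^{kB}$ sets $S$, so suitable maps exist.

The program contains both networks. Each input of the lower network is the end of its own chain of length $k$. Write $y(u)$ for the output of the lower network in lane $u$. For $1\le j\le k$ and $1\le\beta\le B$, add a chain of length $\Lambda$ with end $c_j(\beta)$. For every lane $u$, add the fact $z_0(u)$ and, for $1\le j\le k$, the rules
\[
t_j(u)\leftarrow y(u)\qquad\quad t_j(u)\leftarrow c_j(\psi_j(u))\qquad\quad z_j(u)\leftarrow z_{j-1}(u)\wedge t_j(u).
\]
The atoms $z_k(u)$ are the inputs of the upper network. This is an acyclic Horn program with $\Theta(kM)$ atoms and rules and at most two atoms per body. Its stable model contains all atoms. We have $\opt(t_j(u))\le\Lambda+1$. Each output of the upper network has a proof of size $O(k)$, obtained by staying in one lane $u$ and deriving every $t_j(u)$ from $y(u)$.

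Let $G$ be any explanation. The proof of some output $p$ of the upper network contains $z_k(u)$ for at least $M2^{-14Y}$ lanes $u$. For all but $M2^{-15Y}$ lanes $u$, the proof of $y(u)$ contains at least $M/\Lambda$ inputs of the lower network, together with their chains. So there is a set $S$ of at least $M2^{-15Y}\ge B$ lanes $u$ such that $z_k(u)$ is in the proof of $p$ and $\sz_G(y(u))\ge kM/\Lambda$.

If $G$ derives some $t_j(u)$ with $u\in S$ from $y(u)$, then
\[
\frac{\sz_G(t_j(u))}{\opt(t_j(u))}\ \ge\ \frac{kM}{2\Lambda^2}\ \ge\ M .
\]
Otherwise, the proof of $p$ contains the chain with end $c_j(\psi_j(u))$ for all $j$ and all $u\in S$. By~\eqref{eq:disp}, $\sz_G(p)\ge kB\Lambda/4=kM/4$, whereas $\opt(p)=O(k)$. In both cases some ratio is $\Omega(M)$.

Given $n$, take the largest $M$ for which the program has at most $n$ atoms, and add fresh facts until it has exactly $n$. Then $M=\Theta(n\log\log n/\log^2n)$.
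\end{proof}

The same tools determine, in a range of parameters, how small the individual proofs must be to guarantee that an explanation keeps each of them to a given fraction of the model.

\begin{corollary}
Let $n$ be large and $8\log\log n\le y\le(\log n)^{1/4}$. Let $k^*$ be the largest $k$ such that every stable model with $n$ atoms of a non-disjunctive program has an explanation $G$ with $\sz_G(p)\le n2^{-y}$ whenever $\opt(p)\le k$. Then $k^*=\Theta(\log^2n/y)$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:merge} with $Y=\lceil2y\rceil$ and $k=\lfloor\log^2n/(4C^2Y)\rfloor$ gives sizes at most $2n2^{-2y}\log^2n+\sqrt n\le n2^{-y}$.

For the converse, use Proposition~\ref{prop:amp} with $Y=\lfloor y/28\rfloor$ and a power of two $M$ between $n/\log^3n$ and $2n/\log^3n$. Make the inputs facts, and add fresh facts up to $n$ atoms. Every atom $p$ has $\opt(p)=O(\log^2n/y)$, while every explanation has a proof of size at least $M2^{-y/2}>n2^{-y}$.
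\end{proof}

The encoding of~\cite{CM23} can produce several explanations of a model, so one might store a few and answer each query from the best one. If every atom has $\opt(p)\le k$ and the program is non-disjunctive, then $t$ explanations suffice to give every atom a proof of size at most $k\lceil n/t\rceil$: divide the atoms into $t$ groups and apply Proposition~\ref{prop:basic} to the smallest proofs in each group. In the worst case, this is close to the best that can be done.

\begin{theorem}\label{th:many}
For every fixed $\varepsilon\in(0,1)$ and all large $n$, there is an acyclic Horn program with at most two atoms per body whose stable model has $n$ atoms and the following properties. Every atom $p$ has $\opt(p)=O_\varepsilon(\log^4n)$. For every $t\ge1$ and all explanations $G_1,\dots,G_t$, some atom $p$ has $\sz_{G_i}(p)\ge n^{1-\varepsilon}/t$ for all $i$.
\end{theorem}
\begin{proof}
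Put $M=\lfloor n/\log^6n\rfloor$, $d=\lceil4/\varepsilon\rceil$, $m=\lceil2\log n\rceil$ and $J=2dm$. In Lemma~\ref{lem:module} this gives $h=O_\varepsilon(\log^4n)$. For each power of two $\tau$ with $1\le\tau\le n^{1-\varepsilon}$, let $B=\lfloor M/(2\tau)\rfloor$ and $F=n^{1-\varepsilon}/\tau$. For large $n$ we have $hF/B\le n^{-\varepsilon/2}$ and $M/F\le n$, and all hypotheses of the lemma hold. Take the disjoint union of the resulting networks and make their inputs facts. This program has fewer than $n$ atoms, and we add fresh facts up to $n$. Every atom has a proof of size at most $2h+1$.

The claim is trivial for $t>n^{1-\varepsilon}$. Otherwise, consider the network with $\tau\le t<2\tau$, and apply the lemma to each $G_i$ with $Z=\emptyset$. The $t$ sets $Z'$ contain at most $tB/2<M$ lanes in total. Let $w$ be a lane outside all of them. In every $G_i$, the proof of $x_h(w)$ contains at least $\min\{F,2^m\}=F\ge n^{1-\varepsilon}/t$ inputs.
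\end{proof}

\section{Related work}\label{sec:related}

Explanations, the proofs they induce and the observation that these proofs are coherent are due to Cabalar and Mu\~niz~\cite{CM23}. Aguado et al.~\cite{ACMPV25} later related the models that admit an explanation to other semantics for disjunction. The surveys~\cite{FS19,EGS26} cover the wider literature on explanation in ASP. In Datalog, coherence inside one derivation corresponds to the unambiguous proof trees of Calautti et al.~\cite{CLPS24}. Our question concerns coherence across the derivations of different atoms, and we are not aware of earlier bounds on its cost for logic programs.

The closest quantitative work that we know is on \emph{universal set cover}, by Jia et al.~\cite{JLNRS05}. There, each of $N$ elements is assigned in advance to a set containing it, and the assignment is compared with the best cover of every subset of the elements. The worst ratio is $\sqrt N$ up to logarithmic factors. This resembles an explanation with a single level of choice, in which every conjunction of elements is a possible query. In our setting the only queries are the $n$ atoms themselves, but choices can be nested, and nesting brings the ratio close to $n$.

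Finding a smallest proof of one atom is a different problem. Alekhnovich et al.~\cite{ABMP01} showed that it is hard to approximate for Horn clauses, and Alrabbaa et al.~\cite{ABBKK20} studied it for description logics. Such results limit efficient algorithms, but do not say whether a good explanation exists. For depth and tree size, Knuth's generalisation of Dijkstra's algorithm~\cite{Knuth77} finds one labelling that is optimal for all atoms of a Horn program. Proofs of minimal depth are used in this way for Datalog debugging~\cite{ZSS20}. Our lower bounds concern the number of distinct rules only.

Several techniques used here have precedents. Assigning ownership through exponentially distributed shifts comes from the graph decompositions of Miller, Peng and Xu~\cite{MPX13}. Bounding a set of dependencies by counting chains that are monotone in random priorities follows Nguyen and Onak~\cite{NO08}. Property (P1) and inequality~\eqref{eq:disp} are standard estimates for random expanders and dispersers.

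\section{Conclusions}\label{sec:concl}

We have determined how much the proofs of a stable model can grow, in number of distinct rules, when they must come from one support graph. For a model with $n$ atoms, the worst factor is $\Theta(n\log\log n/\log^2n)$ for non-disjunctive programs and $n$ for disjunctive ones. Even for acyclic Horn programs, $n^{1-\varepsilon}$ support graphs may be needed to give every atom a polylogarithmic proof. A tool that promises small proofs on all programs must therefore be prepared to choose its labels after it knows the query, or to store many explanations. These are asymptotic worst-case statements with large constants, and they make no claim about typical programs.

Several questions remain. We have not determined the best bound on $\sz_G(p)$ when $\opt(p)$ is as small as $O(\log n)$. It would also be useful to identify classes of programs with a low price, bearing in mind that Example~\ref{ex:lemma} has a very simple structure. Finally, the construction behind Theorem~\ref{th:merge} takes small proofs as its input, and it is open which guarantees can be achieved efficiently from the program alone.

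\end{document}
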